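\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{The complexity of network recovery with a fixed cost function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a damaged network is rebuilt node by node, the cost of a node depends on how many of its neighbors are already in place.
Finding the cheapest sequence is NP-hard in general, and it is known which convex cost functions make it hard.
We study the same question without convexity.
For every fixed cost function whose increments tend to a finite or infinite limit, we prove a dichotomy:
the problem is solvable in polynomial time if the function is linear except for at most one raised value, and it is NP-hard otherwise.
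This covers all convex, concave and bounded monotone functions.
Without any assumption on the increments, the only further functions that can escape NP-hardness are linear functions raised along an infinite arithmetic progression.
Finally, we show that some of these are tractable, by giving a randomized polynomial-time algorithm for a constant surcharge on a residue class modulo any prime.
\end{abstract}

\section{Introduction}

After a disaster, the parts of a road or power network that are restored first support the work on the parts next to them.
The total expense therefore depends on the schedule.
Gutfraind, Bradonji\'c and Novikoff \cite{GBN} modeled this effect by the \emph{Neighbor Aided Network Installation Problem} (NANIP),
in which a node costs $f(k)$ if $k$ of its neighbors were installed before it.
They proved that NANIP is NP-hard, using the function with $f(0)=0$ and $f(k)=1$ for $k\geq1$.
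A planner, however, has one particular cost function in hand, and the hardness of a different one says little about it.
This leads to our question: for which fixed $f$ is the problem hard?

Gutfraind, Kun, Lelkes and Reyzin \cite{GKLR} proved hardness for decreasing convex functions given as part of the input.
The strongest result we know is due to Borsik and Madarasi \cite{BM}.
For a fixed \emph{convex} $f$, they show that the problem is easy if $f$ is linear on the positive integers, and NP-hard otherwise
(even APX-hard if $f\geq0$).
Convexity excludes natural costs, such as that of a node that becomes cheap only when several of its neighbors are working.

We extend their classification of exact complexity to all cost functions, apart from one family that oscillates forever (Theorem~\ref{thm:main}).
In particular, we settle every non-negative non-increasing cost function, which is the whole range in which neighbors provide aid.
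Two kinds of tractable functions appear that the convex case does not suggest:
a linear function raised at one arbitrary point, and a linear function raised on a residue class modulo a prime.
We do not classify the rest of the oscillating family, and we do not consider approximation.

NANIP is an optimization problem over the indegrees of acyclic orientations; for related problems see \cite{Egal,KP}.
Our first hardness condition resembles the condition on gaps in the general factor problem \cite{Cornuejols},
and one of our gadgets follows the threshold gadgets used in target set selection \cite{Chen}.
The algorithm for one raised value rests on a theorem of Borodin, Kostochka and Toft \cite{BKT}.
For the prime $2$, a randomized algebraic algorithm is due to Szegedy and Szegedy \cite{SS}; see also \cite{KK,Szegedy}.

\section{General Formulation and Basic Results}\label{sec:formulation}

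Let $G=(V,E)$ be a simple undirected graph with $n$ nodes, $m$ edges and degrees $d(v)$.
A \emph{sequence} is a permutation $\sigma$ of $V$, and $r(v)=r(v,G,\sigma)$ counts the neighbors of $v$ that precede $v$.
For a function $f:\mathbb N_0\to\mathbb Q$ put
\[
\OPT_f(G)=\min_\sigma\sum_{v\in V}f(r(v)).
\]
We write NANIP($f$) for the problem in which $f$ is fixed and $G$ is the input.
Our hardness results concern computing $\OPT_f(G)$, under polynomial-time Turing reductions, and our algorithms find an optimal sequence.
The optimum is additive over components, so it makes no difference whether $G$ is required to be connected.

Every sequence satisfies $\sum_v r(v)=m$ \cite[Lemma 1]{GBN}.
Subtracting a linear function $\ell(k)=\lambda k+\lambda'$ from $f$ thus lowers the cost of every sequence by $\lambda m+\lambda' n$,
and NANIP($f$) is equivalent to NANIP($f-\ell$).

We call a linear function $\ell$ a \emph{baseline} of $f$ if $\ell\leq f$, with equality at one or both of any two consecutive integers.
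There is at most one baseline, because the difference of two would have a zero in $[0,1]$ and a zero in $[2,3]$.
If $f$ has a baseline, an integer $k$ with $f(k)>\ell(k)$ is a \emph{spike}, and $f(k)-\ell(k)$ is its \emph{height}.

\begin{thm}\label{thm:main}
Fix any $f:\mathbb N_0\to\mathbb Q$.
\begin{enumerate}
\item[(a)] If $f$ has no baseline, then NANIP($f$) is NP-hard, even on graphs whose maximum degree is bounded by a constant depending on $f$.
\item[(b)] If $f$ has a baseline and at least two spikes, then NANIP($f$) is NP-hard,
except possibly when the spikes form an infinite arithmetic progression and their heights are bounded away from zero.
\item[(c)] If $f$ has a baseline and at most one spike, then NANIP($f$) is solvable in polynomial time.
\item[(d)] If $f$ has a baseline, the spikes are all the non-negative integers of one residue class modulo a prime, and their heights are equal,
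then NANIP($f$) is solvable in randomized polynomial time.
\end{enumerate}
\end{thm}

A few lists of values $(f(0),f(1),\dots)$ illustrate the theorem.
The function $(0,0,1,0,0,0,\dots)$ is easy by (c).
Raising a second value, as in $(0,0,1,1,0,0,\dots)$ or $(0,0,1,0,0,1,0,0,0,\dots)$, makes it hard by (a) or (b).
The periodic function $(0,0,1,0,0,1,0,0,1,\dots)$ is tractable again by (d).

\begin{cor}\label{cor:dichotomy}
Suppose that $f(k+1)-f(k)$ has a limit in $[-\infty,\infty]$.
If $f(k)=\ell(k)+c\,\mathbf 1[k=K]$ for some linear $\ell$, some $c\geq0$ and some $K\in\mathbb N_0$, then NANIP($f$) is solvable in polynomial time.
Otherwise it is NP-hard.
\end{cor}

\begin{proof}
It suffices to exclude the exception in (b).
Suppose that the baseline has slope $\lambda$ and that infinitely many spikes have height at least $\delta>0$.
The increment just before such a spike is at least $\lambda+\delta$, and the one just after it is at most $\lambda-\delta$.
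So the increments have no limit.
\end{proof}

The corollary applies to every convex, concave or bounded monotone function.
For convex $f$ the raised value can only be at $K=0$, and we recover the classification of \cite{BM}.
A concave $f$ is hard unless it is linear, and a bounded non-decreasing $f$ is hard unless it is constant.
Each of these two statements contains the hardness theorem of \cite{GBN}.
A non-negative non-increasing $f$ is easy if $f(1)=f(2)=\cdots$ and hard otherwise.

We prove (a) in Section~\ref{sec:nobaseline}, (b) in Section~\ref{sec:spikes}, and (c) and (d) in Section~\ref{sec:computation}.
Since we have little control over the values of $f$, it is useful to let a node adjust its own count.
A \emph{network with ports} is a graph $H$ in which node $v$ has $\pi(v)\geq0$ ports.
A solution consists of a sequence and of the numbers $j(v)\in\{0,\dots,\pi(v)\}$ of ports used.
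Under a cost function $g$ it costs $\sum_v g(r(v)+j(v))$, and $\OPT_g(H,\pi)$ denotes the least cost.

\begin{lem}\label{lem:ports}
Suppose that $g(0),g(1),g(2),g(3)$ are non-negative and that no two consecutive ones are positive. Fix $D\geq3$.
Computing $\OPT_g(H,\pi)$, for networks with $d(v)+\pi(v)\leq D$ at all nodes, reduces to NANIP($g$) on graphs of maximum degree at most $D$.
\end{lem}

\begin{proof}
Choose $s\in\{0,1\}$ and $t\in\{1,2\}$ with $g(s)=g(s+t)=0$.
Take two copies of $H$, and let $v',v''$ be the copies of $v$.
For each port of $v$ we add new nodes called \emph{switches}.
If $t=2$, add one switch adjacent to both $v'$ and $v''$.
If $t=1$, add one switch adjacent to $v'$ and another adjacent to $v''$.
If $s=1$, also add a path with one node for each switch, and join each switch to its own node of the path.
We claim that the resulting graph $G$ satisfies
\begin{equation}\label{eq:ports}
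2\,\OPT_g(H,\pi)\leq\OPT_g(G)\leq2\,\OPT_g(H,\pi)+g(0).
\end{equation}
A sequence of $G$ induces a solution on each copy of $H$, with the earlier switches as the used ports.
The added nodes have degree at most $3$, so their costs are non-negative. This gives the lower bound.
For the upper bound, fix an optimal solution of $(H,\pi)$.
Install the path from end to end, then the switches of the used ports, then the two copies of $H$ in the optimal order, and then the other switches.
The path, if present, costs $g(0)$, and every switch costs $g(s)=0$ or $g(s+t)=0$.

Let $q$ be a common denominator of $g(0),\dots,g(D)$.
Applying (\ref{eq:ports}) to the union of $N>q\,g(0)$ disjoint copies of $(H,\pi)$ gives $\OPT_g(H,\pi)$ with error less than $1/(2q)$, and hence exactly.
\end{proof}

Our reductions start from four NP-hard problems.
Two are Minimum Vertex Cover and Maximum Cut on cubic graphs \cite{AK}.
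The third is Exact Cover by 3-Sets, where every element lies in exactly three of the given triples \cite{Gonzalez}.
The fourth is Betweenness \cite{Opatrny}: given triples $(x,z,x')$ of distinct elements of a finite set,
decide whether the set can be ordered so that in every triple $z$ lies between $x$ and $x'$.

\section{Cost Functions Without a Baseline}\label{sec:nobaseline}

We will locate the first integer $D$ at which a baseline fails to exist and use only graphs of maximum degree $D$.
The later values of $f$ then play no role. The smallest case is $D=3$.

\begin{lem}\label{lem:cubic}
If $g(0)=g(3)=0$ and $g(1),g(2)>0$, then NANIP($g$) is NP-hard on cubic graphs.
\end{lem}

\begin{proof}
Reversing a sequence of a cubic graph replaces $r(v)$ by $3-r(v)$, so we may assume that $g(1)\leq g(2)$.

Suppose that $g(1)=g(2)$. Let $e$ be the number of edges left uncut by a maximum cut.
We show that $\OPT_g(G)=e\,g(1)$, by the argument that relates node and edge bipartization in cubic graphs \cite{CNR}.
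In a maximum cut every node has at most one neighbor on its own side.
Installing one side and then the other therefore gives exactly $e$ nodes with $r(v)\in\{1,2\}$.
Conversely, given a sequence, put the nodes with $r(v)=0$ on one side and those with $r(v)=3$ on the other. Both sets are independent.
Add each remaining node in turn to a side that holds at most one of its neighbors.
Each such node creates at most one uncut edge, so there are at least $e$ of them.

Suppose that $g(1)<g(2)$, and take an instance of Exact Cover with ground set $U$.
Create a node for each triple and a triangle for each element, and match the corners of the triangle to the three triples containing that element.
This graph is cubic.
In the order of their installation, the corners of a triangle have $e_1$, $1+e_2$ and $2+e_3$ earlier neighbors,
where $e_i\in\{0,1\}$ records whether the matched triple precedes the corner.
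The triangle costs at least $g(1)$, with equality exactly when $(e_1,e_2,e_3)=(0,0,1)$.
So in a sequence of cost $|U|\,g(1)$ all triangles have this pattern and all triples have $r(v)\in\{0,3\}$.
The triples with $r(v)=0$ then form an exact cover.
Conversely, an exact cover gives this cost: install its triples, then each triangle with its covered corner last, and then the other triples.
\end{proof}

The next lemma provides threshold instances with prescribed degrees.
It also controls the exact number of earlier neighbors at some of the nodes, which we need because $f$ may not be monotone.
The nodes will be of two kinds, \emph{soft} and \emph{rigid}.
In a given sequence, a soft node is \emph{starved} if $r(v)=0$, and a rigid node is starved if $r(v)\leq1$.

\begin{lem}\label{lem:threshold}
Fix $D\geq4$. From a cubic graph $Q$ with vertex cover number $\tau$, one can construct in polynomial time a graph $H$,
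with soft nodes of degree $D-1$ and rigid nodes of degree $D$, such that
\begin{enumerate}
\item[(i)] every sequence of $H$ has at least $\tau$ starved nodes;
\item[(ii)] some sequence has exactly $\tau$ starved nodes and has $r(v)=2$ at every rigid node.
\end{enumerate}
\end{lem}

\begin{proof}
Let $X$ consist of the nodes $v$ of $Q$ and of a new symbol $v^*$ for each of them.
If $v$ has neighbors $u_1,u_2,u_3$, write down the rules
\[
(u_1,u_2)\Rightarrow v^*,\qquad (v^*,u_3)\Rightarrow v.
\]
The graph $H$ is a union of disjoint clusters $B_x$, $x\in X$.
For each rule $(x,x')\Rightarrow z$, create two disjoint paths, each on three new rigid nodes.
In each path one end belongs to $B_x$, the other end to $B_{x'}$, and the middle node to $B_z$.
There are no other edges between clusters, and rigid nodes of one cluster are never adjacent.

Since the paths come in pairs, the rigid nodes of $B_x$ need an even number $2e$ of further edges to reach degree $D$.
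Put $N=\max\{e,D\}$. Add to $B_x$ soft nodes $y_i,y'_i$ for $i\in\mathbb Z_N$, with edges $y_iy'_{i+j}$ for $0\leq j\leq D-2$.
The edges with $j\in\{0,1\}$ form a spanning cycle of the soft nodes, and those with $j=2$ form a perfect matching.
Delete $e$ edges of this matching, and join each of their $2e$ endpoints to one rigid node of $B_x$, so that all rigid nodes reach degree $D$.
The soft nodes have degree $D-1$ and still induce a connected graph.

To prove (i), order $X$ by the times at which the clusters receive their first nodes.
Call $x$ a seed if the first node of $B_x$ is starved.
A soft node has no neighbor outside its cluster, and the end of a path has only one.
So if $x$ is not a seed, the first node of $B_x$ is the middle of a path, and both premises of the rule for $x$ precede $x$.
Let $S$ be the set of nodes $v$ of $Q$ such that $v$ or $v^*$ is a seed.
A node outside $S$ is preceded by all three of its neighbors in $Q$.
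Hence no two such nodes are adjacent, and $|S|\geq\tau$.

To prove (ii), let $S$ be a minimum vertex cover.
List first $S$, then the symbols $v^*$ with $v\notin S$, then the nodes $v\notin S$, and then the remaining symbols.
Every $x\in X\setminus S$ now follows the premises of its rule. Install the clusters one after another in this order.
Within $B_x$, order the soft nodes so that each but the first has an earlier soft neighbor.
If $x\notin S$, start at a neighbor of a middle node.
A rigid node has $i\leq2$ neighbors in earlier clusters and at least $D-2\geq2$ soft neighbors.
Place it at the start of its cluster if $i=2$, and otherwise directly after its $(2-i)$th soft neighbor.
Then $r(v)=2$ at every rigid node.
Only the first soft nodes of the clusters $B_x$ with $x\in S$ can be starved, and by (i) all $\tau$ of them are.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
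Consider the lower convex hull of the points $(k,f(k))$, $0\leq k\leq3$.
Let $\ell$ be the linear function that agrees with it on $[1,2]$, and put $g=f-\ell$.
Then $g\geq0$ on $\{0,1,2,3\}$, and $g$ has a zero in $\{0,1\}$ and a zero in $\{2,3\}$.
If $g(1),g(2)>0$, Lemma~\ref{lem:cubic} finishes the proof.
Otherwise $g$ satisfies the hypothesis of Lemma~\ref{lem:ports}, and we may use ports.

Since $\ell$ is not a baseline, there is a least $D\geq4$ such that $g(D)<0$ or both $g(D-1)$ and $g(D)$ are positive.
By minimality,
\begin{equation}\label{eq:min}
\min\{g(k),g(k+1)\}=0\qquad\text{for }0\leq k\leq D-2.
\end{equation}
Let $Q$ be a cubic graph with vertex cover number $\tau$.

Suppose that $g(D)<0$, and give every node of $Q$ exactly $D-3\geq1$ ports.
By (\ref{eq:min}), the least cost of a node is $0$ if $r(v)\leq2$, and it is $g(D)$ if $r(v)=3$.
The nodes with $r(v)=3$ are independent, and any independent set can be installed last.
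The optimum is therefore $(|V(Q)|-\tau)\,g(D)$.

Suppose instead that $w=\min\{g(D-1),g(D)\}>0$. Then $g\geq0$ on $\{0,\dots,D\}$, and $g(D-2)=0$ by (\ref{eq:min}).
Take the graph $H$ of Lemma~\ref{lem:threshold}, give one port to each soft node, and install the nodes in the \emph{reverse} of a sequence $\sigma$.
A soft node that is starved in $\sigma$ now has $D-1$ earlier neighbors, so its least cost is $w$.
Every other soft node has least cost $0$ by (\ref{eq:min}).
A rigid node that is starved in $\sigma$ costs at least $w$, and one with exactly two earlier neighbors in $\sigma$ costs $g(D-2)=0$.
By (i) and (ii), the optimum is $w\tau$.

In both cases the optimum determines $\tau$, and Lemma~\ref{lem:ports} gives NP-hardness for maximum degree $D$.
\end{proof}

The proof gives degree $3$ for every strictly concave function.
It gives degree $4$ for every strictly convex one, including the function $1/(1+k)$ used in the simulations of \cite{GBN}.

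\section{Cost Functions With Several Spikes}\label{sec:spikes}

In this section $f$ has a baseline $\ell$. We put $g=f-\ell\geq0$, and assume that the set $F$ of spikes has at least two elements.
A node with a port can now always avoid any cost, so hardness must come from the distances between spikes.
Two clique gadgets let us use these distances.

Let $a=\min F$. To \emph{anchor} a node $v$ is to add $a$ new nodes that form a clique together with $v$.
If the new nodes precede $v$, they cost nothing and raise $r(v)$ by $a$.
Otherwise the last node of the clique is a new one, and it costs $g(a)>0$.

A \emph{$\gamma$-link} with ends $u$ and $v$ is a clique on $u$, $v$ and $\gamma-1$ new \emph{inner} nodes.
It is \emph{proper} in a sequence if its two ends are its first and last nodes.
A proper link contributes $\gamma$ earlier neighbors to its later end, none to its earlier end, and $1,\dots,\gamma-1$ to its inner nodes.
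Any order of the other nodes can be extended to make a link proper, by placing its inner nodes between its ends.

We begin with equally spaced spikes.

\begin{prop}\label{prop:equal}
Suppose that $F$ is a finite or infinite arithmetic progression with difference $\gamma$, and that $\inf_{k\geq0}g(a+\gamma k)=0$.
Then NANIP($f$) is NP-hard on graphs of bounded degree.
\end{prop}

\begin{proof}
Note that $\gamma\geq2$. Define
\[
\mu=\min\{g(a),g(a+\gamma)\},\qquad h_0(k)=\min\{\mu,g(a+\gamma k)\},\qquad h_1(k)=\min\{h_0(k),h_0(k+1)\}.
\]
Let $H$ be a graph of bounded degree in which some nodes are marked. For a sequence $\sigma$ of $H$, let
\[
c(\sigma)=\sum_{v\text{ unmarked}}h_0(r(v))+\sum_{v\text{ marked}}h_1(r(v)),
\]
where $r(v)$ is computed in $H$.
Build a network $H'$ as follows. Give each marked node a new neighbor, its \emph{helper}, which has one port.
Replace every edge, including those to the helpers, by a $\gamma$-link.
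Finally, anchor the nodes of $H$ and all inner nodes.

First we show that a solution of $H'$ that induces $\sigma$ on $H$ costs at least $c(\sigma)$.
For an anchored node $v$, let $\rho(v)$ count its earlier neighbors in links.
Together with its anchoring nodes, $v$ costs at least $\min\{g(a),g(a+\rho(v))\}$.
In particular, an inner node that is first or last in its link accounts for at least $\mu$.
Call a node of $H$ \emph{displaced} if it is neither first nor last in one of its links.
In each link, the number of ends that are neither first nor last equals the number of inner nodes that are first or last.
So we can charge the displaced nodes to distinct inner nodes, each accounting for at least $\mu$. No term of $c(\sigma)$ exceeds $\mu$.
If a node $v$ of $H$ is not displaced, then $\rho(v)=\gamma r(v)$, or else $v$ is marked and $\rho(v)=\gamma(r(v)+1)$.
In either case $v$ and its anchoring nodes pay for the term of $v$ in $c(\sigma)$.

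Next we show that $\sigma$ extends to a solution of cost $c(\sigma)$, provided that $g(a+\gamma r(v))=0$ at every unmarked node.
Install the anchoring nodes first, and make the links between nodes of $H$ proper.
The anchoring nodes, the inner nodes of these links and the unmarked nodes cost nothing.
Neither do the helpers, since they have ports.
For a marked node $v$, we can arrange the link to its helper in four ways.
The two proper ways cost $g(a+\gamma r(v))$ and $g(a+\gamma(r(v)+1))$.
In the third way an inner node is first, $v$ is second and the helper is last.
In the fourth the helper is first and $v$ is second.
In these last two, the number of earlier neighbors of $v$ in $H'$ is congruent to $a+1$ modulo $\gamma$, so $v$ costs nothing.
The only cost is at one inner node, and it is $g(a)$ or $g(a+\gamma)$ respectively.
The cheapest of the four ways costs $h_1(r(v))$, as required.

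If $|F|\geq3$, mark all nodes, so that the optimum of $H'$ is $\OPT_{h_1}(H)$.
The function $h_1$ is bounded and has infimum $0$, while $h_1(0)$ and $h_1(1)$ are positive.
A baseline of $h_1$ would be constant, at most $0$, and equal to $h_1(0)$ or $h_1(1)$, which is impossible.
By Theorem~\ref{thm:main}(a), computing $\OPT_{h_1}(H)$ is NP-hard for $H$ of bounded degree.

If $|F|=2$, take $H$ from Lemma~\ref{lem:threshold} with $D=4$, and mark the soft nodes.
Then $c(\sigma)$ is $\mu$ times the number of starved nodes.
The sequence in (ii) satisfies the proviso above, because $g(a+2\gamma)=0$.
So the optimum of $H'$ is $\mu\tau$.

In both cases Lemma~\ref{lem:ports} removes the ports.
\end{proof}

When the spacing is unequal, links of two different sizes can force one node to precede another.

\begin{prop}\label{prop:unequal}
If $F$ has three successive elements $b<b+\gamma<b+\gamma+\gamma'$ with $\gamma\neq\gamma'$, then NANIP($f$) is NP-hard.
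\end{prop}

\begin{proof}
We pass through an auxiliary problem.
An instance is a network with ports in which each node also has an integer \emph{aid} $\alpha(v)\geq a$.
A solution is \emph{feasible} if the \emph{total} $\alpha(v)+r(v)+j(v)$ lies outside $F$ at every node.
Note that $\gamma,\gamma'\geq2$.

\emph{Step 1: deciding whether a feasible solution exists is NP-hard.}
Give aid $b$ to the inner nodes of every $\gamma$-link, and aid $b+\gamma$ to those of every $\gamma'$-link.
The inner nodes of a link then all avoid $F$ exactly when the link is proper.
An \emph{arrow} from $u$ to $v$ consists of a new node $w$ with aid $b$, a $\gamma'$-link between $u$ and $w$, and a $\gamma$-link between $w$ and $v$.
With proper links, the total of $w$ is $b$, $b+\gamma$, $b+\gamma'$ or $b+\gamma+\gamma'$.
Only $b+\gamma'$ lies outside $F$.
So the arrow forces the order $u,w,v$. It contributes nothing to the total of $u$ and $\gamma$ to the total of $v$.

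Given an instance of Betweenness, create a node with aid $a$ and one port for each element.
For each triple $(x,z,x')$, add nodes $y$ and $y'$, each joined by ordinary edges to $x$ and $x'$.
Give $y$ aid $b$ and an arrow from $y$ to $z$. Give $y'$ aid $b+\gamma'-2$ and an arrow from $z$ to $y'$.
If $i$ of the nodes $x,x'$ precede $y$ and $i'$ of them precede $y'$, then the totals of $y$ and $y'$ are
\[
b+i\qquad\text{and}\qquad b+\gamma+\gamma'-2+i'.
\]
Feasibility requires $i\geq1$ and $i'\leq1$. Since $y,z,y'$ appear in this order, $z$ lies between $x$ and $x'$.

Conversely, take an order of the elements that satisfies all triples.
For each triple, insert $y$ before $z$ and $y'$ after $z$, with no other element in between.
Insert the new nodes of the arrows in their forced positions.
Then $i=i'=1$, and the totals $b+1$ and $b+\gamma+\gamma'-1$ lie outside $F$.
The elements avoid $F$ by means of their ports.

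\emph{Step 2: removing the ports.}
Put $s=a+1\notin F$, and choose $t\in\{1,2\}$ with $s+t\notin F$.
Take two copies of the network and attach switches as in Lemma~\ref{lem:ports}, omitting the path and giving each switch aid $s$.
A feasible solution of the original network gives one of the new network, with the switches of used ports first and the other switches last.
A feasible solution of the new network gives one of the original by restriction to a copy.
Let $H$ be the new network, which has no ports.

\emph{Step 3: removing the aid.}
Let $a+\beta$ be the second smallest spike, so that $\beta\geq2$. Add a root $o$ to $H$.
A \emph{feeder} for $v$ is a clique on $\beta$ new nodes, of which one is joined to $v$ and the others to $o$.
Give each node $v$ of $H$ exactly $\alpha(v)-a$ feeders, and call the resulting graph the \emph{core}.
Anchor every core node except $o$. Let $G$ consist of two copies of this graph, identified at $o$.
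We claim that $\OPT_g(G)\leq g(0)$ if and only if $H$ has a feasible sequence.

Given a feasible sequence, install $o$, then the anchoring nodes, then the feeders, and then the two copies of $H$.
In each feeder put last the node that is not joined to $o$.
Every feeder node has between $a+1$ and $a+\beta-1$ earlier neighbors, and every node $v$ of $H$ has $\alpha(v)$ earlier neighbors outside $H$.
The cost is $g(0)$.

Conversely, suppose that a sequence of $G$ costs at most $g(0)$.
Its first node costs $g(0)$, so in one of the two copies all nodes other than $o$ cost nothing.
In this copy every anchored node follows its anchoring nodes.
The first node of its core must be $o$, since any other would cost $g(a)$.
A feeder node has $\beta$ neighbors in the core and cannot follow all of them, since $a+\beta\in F$.
The last node of a feeder for $v$ is therefore the one joined to $v$, and it precedes $v$.
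Thus each $v$ has exactly $\alpha(v)$ earlier neighbors outside $H$, and the sequence induced on $H$ is feasible.
\end{proof}

These two propositions prove Theorem~\ref{thm:main}(b).
If $F$ is not an arithmetic progression, Proposition~\ref{prop:unequal} applies.
If it is a finite progression, or an infinite one whose heights have infimum zero, Proposition~\ref{prop:equal} applies.

\section{Computation}\label{sec:computation}

We now give algorithms for parts (c) and (d).
After subtracting the baseline and scaling, the task is to minimize the number of nodes $v$ for which $r(v)$ is a spike.
It is convenient to let each node have its own forbidden value or residue $\kappa(v)$.
Installing a node first then leaves an instance of the same kind, in which $\kappa$ is lowered by one at its neighbors.

\subsection{A Block Algorithm for One Spike}

Let $\kappa:V\to\mathbb Z$, and say that $v$ is \emph{violated} if $r(v)=\kappa(v)$.

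\begin{lem}\label{lem:one}
If $G$ is connected and $z\in V$, one can find in polynomial time a sequence that violates no node other than $z$.
\end{lem}

\begin{proof}
If $n\geq2$, choose $v\neq z$ such that $G-v$ is connected.
As $d(v)\geq1$, we can put $v$ either first or last without violating it.
Do so, lower $\kappa$ at the neighbors of $v$ if $v$ is first, and continue with $G-v$.
\end{proof}

It remains to decide whether the last violation can be avoided.
Call a function $\kappa_B$ on a block $B$ of $G$ \emph{basic} in the following four cases:
\begin{enumerate}
\item $\kappa_B=0$;
\item $\kappa_B$ is the degree function of $B$;
\item $B$ is complete and $\kappa_B$ is a constant in $\{0,\dots,|B|-1\}$;
\item $B$ is an odd cycle and $\kappa_B=1$.
\end{enumerate}
For connected $G$, call $(G,\kappa)$ \emph{constructible} if there are basic functions on the blocks with $\kappa(v)=\sum_{B\ni v}\kappa_B(v)$ for all $v$.
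We use the following case of the theorem on variable degeneracy.

\begin{thm}[Borodin, Kostochka and Toft \cite{BKT}]\label{thm:bkt}
Let $G$ be connected, let $0\leq\kappa(v)\leq d(v)$ for all $v$, and suppose that $(G,\kappa)$ is not constructible.
Then $V$ splits into sets $V_1$ and $V_2$ with the following property.
Every non-empty subgraph of $G[V_1]$ has a node $v$ whose degree in that subgraph is less than $\kappa(v)$,
and every non-empty subgraph of $G[V_2]$ has a node $v$ whose degree in that subgraph is less than $d(v)-\kappa(v)$.
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
With no spike, all sequences are optimal.
For one spike, we claim that a connected graph has a sequence without violations exactly when $(G,\kappa)$ is not constructible.

Suppose that it is not constructible.
If $\kappa(z)\notin[0,d(z)]$ for some $z$, apply Lemma~\ref{lem:one}.
Otherwise take the sets of Theorem~\ref{thm:bkt}.
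By deleting nodes one at a time, we can order $V_1$ so that each node has fewer than $\kappa(v)$ earlier neighbors in $V_1$,
and order $V_2$ so that each node has fewer than $d(v)-\kappa(v)$ later neighbors in $V_2$.
Installing $V_1$ and then $V_2$ gives $r<\kappa$ on $V_1$ and $r>\kappa$ on $V_2$.

Suppose that it is constructible.
A single block always has a violated node.
In the first three cases this is the first node, the last node, or the node in position $\kappa_B+1$.
In the fourth case, a sequence with only the values $0$ and $2$ would properly two-color an odd cycle.
If there are several blocks, split $G$ at a cut node $v$ into two smaller constructible parts.
If no node other than $v$ is violated, then by induction $v$ is violated in each part.
Adding the two equalities shows that $v$ is violated in $G$. This proves the claim.

Constructibility can be tested in polynomial time.
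Take an end block $B$ with cut node $v$. At most one basic function $\kappa_B$ agrees with $\kappa$ on $B-v$.
If there is none, reject. Otherwise delete $B-v$, subtract $\kappa_B(v)$ from $\kappa(v)$, and repeat.
When one block remains, test whether $\kappa$ is basic on it.

Now treat each component separately. If it is constructible, the sequence of Lemma~\ref{lem:one} is optimal.
Otherwise, by the claim, some node $v$ has $\kappa(v)\neq0$ and leaves no constructible component when it is installed first.
Find such a node by trying all of them, install it, and repeat.
\end{proof}

\subsection{A Randomized Determinant Algorithm}

Fix a prime $p$, let $V=\{1,\dots,n\}$, and let $\kappa:V\to\mathbb F_p$.
Now $v$ is violated if $r(v)\equiv\kappa(v)\pmod p$.
As in the work on $p=2$ \cite{SS,Szegedy}, we read the optimum from a matrix of indeterminates.
Take indeterminates $x_1,\dots,x_n,y$ over $\mathbb F_p$, and define the $n\times n$ matrix $L$ by
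\[
L_{vv}=\frac{y-\kappa(v)}{x_v}+\sum_{u:\,uv\in E}\frac1{x_v-x_u},\qquad
L_{vu}=-\frac1{x_v-x_u}\quad\text{for }uv\in E,
\]
with all other entries zero.
Put $x_0=0$. For a sequence $\sigma=(v_1,\dots,v_n)$, put $v_0=0$ and
\[
\omega_\sigma=\prod_{t=1}^n\frac1{x_{v_t}-x_{v_{t-1}}}.
\]

\begin{lem}\label{lem:det}
We have
\begin{equation}\label{eq:det}
\det L=\sum_\sigma\omega_\sigma\prod_{v\in V}\bigl(y+r(v,G,\sigma)-\kappa(v)\bigr).
\end{equation}
Moreover, the lowest exponent of $y$ in $\det L$ equals the least number of violated nodes in a sequence of $G$.
\end{lem}

\begin{proof}
Put $c_{0v}=y-\kappa(v)$. For $u,v\in V$, put $c_{uv}=1$ if $uv\in E$ and $c_{uv}=0$ otherwise.
The directed matrix-tree theorem \cite{Tutte} gives
\begin{equation}\label{eq:trees}
\det L=\sum_T\prod_{v\in V}\frac{c_{T(v)v}}{x_v-x_{T(v)}},
\end{equation}
where $T$ ranges over the trees on $\{0,\dots,n\}$ rooted at $0$, and $T(v)$ is the parent of $v$.
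Say that $\sigma$ extends $T$ if every node follows its parent, with $0$ placed first. Then
\begin{equation}\label{eq:greene}
\prod_{v\in V}\frac1{x_v-x_{T(v)}}=\sum_{\sigma\text{ extends }T}\omega_\sigma.
\end{equation}
This is a case of an identity of Greene \cite{Greene}, and it has a short inductive proof.
Delete a leaf $v$ and fix an extension of the smaller tree, whose final segment is $T(v)=u_0,u_1,\dots,u_s$.
Inserting $v$ between $u_i$ and $u_{i+1}$ multiplies $\omega$ by
\[
\frac1{x_v-x_{u_i}}-\frac1{x_v-x_{u_{i+1}}},
\]
and inserting it at the end multiplies $\omega$ by $1/(x_v-x_{u_s})$.
These factors sum to $1/(x_v-x_{T(v)})$, which proves (\ref{eq:greene}).

Substitute (\ref{eq:greene}) in (\ref{eq:trees}) and exchange the sums.
The trees that $\sigma$ extends arise by choosing an earlier parent for each node independently.
The sum of $c_{uv}$ over all $u$ before $v$, including $0$, is $y+r(v)-\kappa(v)$. This gives (\ref{eq:det}).

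The functions $\omega_\sigma$ are linearly independent over $\mathbb F_p$.
To see this, multiply a linear relation among them by $x_v$ and set $x_v=0$.
Only the sequences that start with $v$ survive, and they give a relation of the same kind on $V\setminus\{v\}$.
By induction their coefficients vanish.
Consequently $y^j$ occurs in $\det L$ exactly when it occurs in one of the products in (\ref{eq:det}).
The lowest exponent of $y$ in the product for $\sigma$ is the number of nodes that $\sigma$ violates.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(d)]
Construct a field of characteristic $p$ with between $10n^4$ and $10pn^4$ elements.
Choose $x_1,\dots,x_n$ from it independently and uniformly at random.
Compute $\det L$ as a polynomial in $y$ by interpolation at $n+1$ points, and return its lowest exponent.

Let $A$ be the lowest non-zero coefficient of the symbolic determinant, and let $\Pi=\prod_{0\leq u<v\leq n}(x_v-x_u)$.
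By (\ref{eq:det}), $\Pi A$ is a polynomial, and $\Pi\cdot\Pi A$ is a non-zero polynomial of degree at most $n^2$.
The procedure is well defined and correct wherever this polynomial does not vanish.
By the Schwartz--Zippel lemma \cite{Schwartz}, it fails with probability at most $n^2/(10n^4)$.

To obtain a sequence, try each node $v$ in the first position.
Compute the optimum of the remaining instance, add one if $\kappa(v)=0$, install the best node, and repeat.
This takes at most $n^2$ runs over the same field, so the result is optimal with probability at least $9/10$.
\end{proof}

\section{Conclusion}

We have classified the complexity of NANIP for every fixed cost function whose increments have a limit.
For recovery planning the answer is simple: when neighbors never raise the cost,
the problem is NP-hard as soon as some neighbor after the first brings any saving.
Among arbitrary cost functions, the only ones not classified here have spikes along an infinite arithmetic progression, with heights bounded away from zero.
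By Theorem~\ref{thm:main}(d), these cannot all be NP-hard unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
The indicator of the multiples of $4$ is a simple case that our methods leave open.

\end{document}
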